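# The Number and Flatness of Stationary Points When Fitting a Rank-2 Tensor with a Rank-1 Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a real rank-2 tensor by a rank-1 tensor is a model problem for slow convergence in tensor approximation. Gong, Mohlenkamp, and Young studied its landscape for symmetric and partially symmetric targets. We remove the symmetry and find two sharp limits, assuming only that the order is $d\ge3$ and that the two terms of the target share no factor.

First, apart from its global maxima, the error has at most $3\cdot2^{d-1}-2d$ stationary points. This number is attained on an open set of targets, while the generic number of complex stationary points is $(d-2)2^{d-1}+2$.

Second, at each of these real points the gradient vanishes to order at most $2\lceil d/2\rceil+1$. For every $d\ge4$ we construct a saddle that attains this order, whereas symmetric targets never exceed order three. It follows that for $d\ge4$ the slowest possible convergence of the gradient flow is exactly $t^{-1/(2\lceil d/2\rceil)}$. Convergence to a local minimum is always $O(t^{-1/2})$.

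**Key words.** Tensor approximation, singular vector tuples, saddle points, Łojasiewicz exponent, swamps

**AMS subject classifications.** 15A69, 37N30, 65K10

## 1. Introduction

Suppose that a tensor $T$ is to be approximated in the least-squares sense by one separable tensor. Algorithms for this task are local, so they depend on how many stationary points the error has and on how flat it is near them.

Much is known about the number of stationary points. A generic $2\times\cdots\times2$ tensor of order $d$ has $d!$ complex ones [5]. The real ones have been counted on average [2] and for orthogonally decomposable tensors [13]. In the corresponding symmetric eigenvector problem, all of the complex solutions can be real [11]. Flatness is less well understood. The Łojasiewicz inequality gives convergence of algorithms [14], and sublinear convergence does occur [4]. However, the explicit rates in [9] come from general bounds for polynomials, and their exponents are exponentially small in the number of variables.

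Gong, Mohlenkamp, and Young [6] proposed rank-2 targets as a model problem. After orthogonal changes of coordinates and a scaling, the target and its approximation are

$$
T=\bigotimes_{i=1}^d\begin{bmatrix}1\\0\end{bmatrix}+z\bigotimes_{i=1}^d\begin{bmatrix}\cos\phi_i\\ \sin\phi_i\end{bmatrix}
\quad\text{and}\quad
G_1=a\bigotimes_{i=1}^d\begin{bmatrix}\cos\alpha_i\\ \sin\alpha_i\end{bmatrix}.
$$

We assume throughout that $d\ge3$, $z\ne0$, and $\phi_i\in(0,\pi/2]$. A direction with $\phi_i=0$ is a common factor of the two terms and splits off. Once $a$ is optimized, the error is, up to an additive constant and a positive factor,

$$
E(\alpha)=-n(\alpha)^2,\qquad n(\alpha)=\prod_{i=1}^d\cos\alpha_i+z\prod_{i=1}^d\cos(\alpha_i-\phi_i),\qquad \alpha\in(\mathbb R/\pi\mathbb Z)^d. \tag{1}
$$

The zeros of $n$ are the global maxima of $E$. We call all other stationary points *proper*. They are the singular vector tuples of $T$ with nonzero singular value, taken up to signs.

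For equal angles, the analysis in [6] gives lower bounds on the number of saddles, numerical evidence for further saddles, and several non-hyperbolic points. It leaves general angles open and suggests that the important phenomena are already visible in the symmetric case. Later, Eisenmann and Uschmajew [3] found the worst-case relative error of the best fit to a rank-2 target. Here we determine the worst case for the number and flatness of the stationary points.

In section 2 we define the order of a stationary point and collect our tools. In section 3 we reduce the stationarity conditions, for arbitrary acute angles, to $2^d$ equations in one variable.

In section 4 we count stationary points.

- There are at most $3\cdot2^{d-1}-2d$ proper ones. Equality holds for each $z\in(-1,0)$ once the angles are small enough (Theorem 5).
- For $d\ge4$ this is less than the generic complex count (Theorem 6).
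- The counts observed numerically for symmetric targets in [6, subsection 5.4.2] are correct (Corollary 7).

In section 5 we bound flatness.

- Every proper stationary point has order at most $2\lceil d/2\rceil+1$. The order is at most three for local minima, for symmetric targets, and for $z>0$ (Theorem 10).
- The bounds on number and order remain valid when right angles are allowed (Lemma 11).

In section 6 we construct, for every $d\ge4$, saddles of order exactly $2\lceil d/2\rceil+1$ (Theorem 12). They determine the optimal Łojasiewicz exponent and flow rate (Corollary 14).

The implications for the model problem are as follows.

1. Symmetric targets already exhibit the largest possible number of proper stationary points.
2. They do not exhibit the flattest ones. Changing the tangents of the angles by a relative amount $O(d^{-2})$, and choosing $z$ suitably, raises the order from at most three to more than $d$. The resulting saddles are also bad by the criterion of [6]: their extreme Hessian eigenvalues $\mu<0<\eta$ satisfy $|\mu|/\eta=O(d^{-2})$.
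3. This extra flatness never occurs at a minimum. Our saddles have an unstable direction, so the trajectories that converge to them are exceptional.

## 2. Analysis Framework

In subsection 2.1 we define our measure of flatness and state the published results that we use. In subsection 2.2 we give two lemmas on step functions, which supply the upper bound on flatness and the example.

We write $A\lesssim B$ if $A\le CB$ near the point under study, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the target.

### 2.1. The Order of a Stationary Point

A stationary point $\alpha^*$ has *order at most $p$* if

$$
\|\alpha-\alpha^*\|^p\lesssim\|\nabla E(\alpha)\|. \tag{2}
$$

It has *order exactly $p$* if, in addition, no smaller exponent works. Order one means that the Hessian is invertible.

We use three standard facts about a real-analytic function $E$ on a torus and its gradient flow $\dot\alpha=-\nabla E(\alpha)$.

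- Every trajectory converges [12].
- Near any point $\alpha^*$ we have $|E(\alpha)-E(\alpha^*)|\lesssim\|\alpha-\alpha^*\|\,\|\nabla E(\alpha)\|$ [1].
- If the Hessian at a stationary point has a one-dimensional kernel, then a locally invariant $C^2$ curve passes through the point, tangent to that kernel. This is the center manifold theorem [7, Theorem 3.2.1].

### 2.2. Step Functions with Vanishing Moments

Let $g$ be a step function on $(0,\infty)$ with bounded support. We say that $g$ has *$J$ vanishing moments* if $\int g(x)x^{2l}\,dx=0$ for $0\le l<J$. The first lemma is the classical sign-change principle for Chebyshev systems [10]. The second is a weighted variant of the canonical points of $L^1$ approximation (see e.g. [8, 10]).

**Lemma 1.** *A nonzero $g$ with $J$ vanishing moments changes sign at least $J$ times. If it changes sign exactly $J$ times, then $\int g(x)x^{2J}dx$ has the sign of the rightmost nonzero value of $g$.*

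*Proof.* Choose a separating point $\xi$ for each sign change and let $P(x)=\prod_\xi(x^2-\xi^2)$. Then $gP$ has constant sign, namely that of the rightmost nonzero value of $g$. Hence $\int gP\ne0$, and both claims follow by expanding $P$. ∎

**Lemma 2.** *Let $J\ge2$ and $a_0,\dots,a_J>0$. There are points $0=\xi_{-1}<\xi_0=1<\xi_1<\dots<\xi_J$ such that the function $g$ equal to $(-1)^{k+1}a_k$ on $(\xi_{k-1},\xi_k)$, and zero beyond $\xi_J$, has $J$ vanishing moments. Moreover, $\xi_1\ge1+a_0/a_1$.*

*Proof.* The moment conditions are invariant under dilation, so for now we normalize $\xi_J=1$ instead of $\xi_0=1$. With $a_{J+1}=0$, they read

$$
\sum_{k=0}^J(-1)^{k+1}(a_k+a_{k+1})\,\xi_k^{2l+1}=0,\qquad 0\le l<J. \tag{3}
$$

We show that the set of $a\in(0,\infty)^{J+1}$ for which (3) has a strictly ordered solution is nonempty, open, and closed.

If all $a_k=1$, take $g(\cos\theta)=\pm\operatorname{sign}\sin((2J+1)\theta)$ on $(0,1)$. This formula defines an even function on $(-1,1)$. Its sine series has no frequency below $2J+1$, so it is orthogonal to all polynomials of degree less than $2J$.

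Openness follows from the implicit function theorem, since the Jacobian of (3) with respect to $\xi_0,\dots,\xi_{J-1}$ is a Vandermonde matrix with nonzero row and column scalings.

For closedness, take a convergent subsequence of solutions. The limiting step function is nonzero almost everywhere on $(0,1)$ and has $J$ vanishing moments. By Lemma 1, none of its $J+1$ intervals has collapsed. Thus a solution exists for every $a$.

Now rescale so that $\xi_0=1$, and let $P(x)=\prod_{k=2}^{J-1}(\xi_k^2-x^2)$. This polynomial is positive and nonincreasing on $(0,\xi_1)$, and $gP\le0$ beyond $\xi_1$. Therefore

$$
0=\int gP\le P(1)\bigl(-a_0+a_1(\xi_1-1)\bigr). \qquad ∎
$$

## 3. Reduction to One Variable

In this section we describe the stationary points through the ratio of the two terms of $n$. Subsection 3.1 gives the gradient, subsection 3.2 the one-variable equations, and subsection 3.3 the Hessian. Let $c_i=\cos\phi_i$.

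### 3.1. The Gradient

Where $n\ne0$, the ratio

$$
s=\frac{z\prod_i\cos(\alpha_i-\phi_i)}{\prod_i\cos\alpha_i}\in(\mathbb R\cup\{\infty\})\setminus\{-1\}
$$

is well defined. The reflection $\alpha_i\mapsto\phi_i-\alpha_i$ exchanges the two terms. Up to a scaling of $E$, it replaces $(z,s)$ by $(1/z,1/s)$. In local questions we may therefore assume $-1<s\le1$.

Where $s$ is finite we use the analytic coordinates

$$
\rho_i=\frac{\cos(\alpha_i-\phi_i)}{\cos\alpha_i}=c_i+\sin\phi_i\tan\alpha_i ,
$$

and we set $w_i=z\prod_{j\ne i}\rho_j$, so that $s=\rho_iw_i$. Differentiating $n=(1+s)\prod_i\cos\alpha_i$ and using $d\rho_i/d\alpha_i=(1-2c_i\rho_i+\rho_i^2)/\sin\phi_i$ gives

$$
\frac{\partial E}{\partial\alpha_i}=\frac{2n^2}{(1+s)\sin\phi_i}\,e_i,\qquad e_i=\rho_i-w_i-c_i(1-s). \tag{4}
$$

At every such point, $\rho_i$ and $-w_i$ are the two roots of

$$
u^2-\bigl(c_i(1-s)+e_i\bigr)u-s=0. \tag{5}
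$$

Thus a point with $s\ne0,\infty$ is stationary if and only if

$$
\rho_i^2-c_i(1-s)\rho_i-s=0\quad\text{for all } i. \tag{6}
$$

For equal angles this recovers the two-valued structure in [6, Theorem 9]. A point with $s=0$ is stationary if and only if, for some $j$,

$$
\rho_j=0,\qquad \rho_i=c_i\ \text{ for } i\ne j,\qquad z\prod_{i\ne j}c_i=-c_j. \tag{7}
$$

### 3.2. The Branches

From here until subsection 5.3 all angles are acute. Define

$$
b_i=\tan^2\phi_i,\qquad X=\frac{-4s}{(1+s)^2},\qquad x_i=(1-b_iX)^{-1/2},\qquad s_i=-\frac{1-\sin\phi_i}{1+\sin\phi_i}.
$$

With the principal square root, $x_i$ is holomorphic in $s$ on the Riemann sphere minus the segment $\Lambda_i=[1/s_i,s_i]$. The roots of (6) are

$$
\rho_i(s)=\frac{c_i}{2}\left(1-s+\epsilon_i\frac{1+s}{x_i}\right),\qquad\epsilon_i=\pm1. \tag{8}
$$

For real $s$ they are real and distinct outside $\Lambda_i$, equal at its endpoints, and nonreal in its interior.

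Let $r_i(s)$ be the root with $\epsilon_i=1$, so the other root is $-s/r_i(s)$. We have $r_i(0)=c_i$ and $r_i(\infty)=1/c_i$. Hence $r_i$ is holomorphic and nonzero on the complement of $\Lambda_i$ in the sphere. That set is simply connected, so $r_i$ has a holomorphic logarithm there, which we take to be real for real $s$.

The segments are nested and contain $-1$ in their interiors. Let $\Lambda=[1/s_*,s_*]$ be the largest, and let $Q$ be the set of directions with the largest angle. For $I\subseteq\{1,\dots,d\}$, put $\epsilon_i=-1$ on $I$ and $\epsilon_i=1$ elsewhere, and define

$$
Z_I(s)=\frac{s}{\prod_i\rho_i(s)}=-(-s)^{1-|I|}\prod_ir_i(s)^{-\epsilon_i}. \tag{9}
$$

**Lemma 3.** *Proper stationary points correspond bijectively to pairs $(s,I)$ with $Z_I(s)=z$, where $s\in\mathbb R\cup\{\infty\}$ is not in the interior of $\Lambda$. At an endpoint of $\Lambda$, sets $I$ that differ only within $Q$ are identified.*

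*Proof.* For $s\ne0,\infty$ this is (6) together with the condition $s=z\prod_i\rho_i$. At $s=0$ and $s=\infty$, the value of $Z_I$ is finite and nonzero only when $|I|=1$. The equation $Z_{\{j\}}(0)=z$ is the last condition in (7), and $Z_{\{j\}}(\infty)=z$ is its image under exchange of the two terms. ∎

Differentiating (6) gives $(2\rho_i-c_i(1-s))\rho_i'=1-c_i\rho_i$, and (6) itself gives $s(1-c_i\rho_i)/\rho_i=\rho_i-c_i$. Inserting (8), we obtain

$$
\frac{2s\rho_i'}{\rho_i}=1-\epsilon_ix_i
\qquad\text{and}\qquad
\frac{2sZ_I'}{Z_I}=\psi_I(X):=\sum_{i=1}^d\epsilon_ix_i-(d-2). \tag{10}
$$

For $I=\{j\}$ we have $\psi_I(0)=0$. The coefficients of $X$ and $X^2$ in $\psi_I$ are positive multiples of $\sum_{i\ne j}b_i-b_j$ and $\sum_{i\ne j}b_i^2-b_j^2$. Since $d\ge3$ and all $b_i>0$, they cannot both vanish. Therefore

$$
Z_{\{j\}}(s)-Z_{\{j\}}(0)\ \text{ vanishes to order at most two at } s=0. \tag{11}
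$$

Together with (9), this shows that no $Z_I$ is constant.

### 3.3. The Hessian

**Lemma 4.** *At a stationary point with $s_*\le s<0$, the Hessian of $E$ is $2n^2H$, where*

$$
H=\operatorname{diag}(1-t_i^2)+tt^{T},\qquad t_i=\sqrt{\frac{x_i-\epsilon_i}{x_i+\epsilon_i}}.
$$

*When $s=s_*$ and $i\in Q$, this is read as $t_i=1$. In all other cases $x_i>1$, and $t_i>1$ exactly when $i\in I$.*

*Proof.* At a stationary point, $H_{ij}=-n^{-1}\partial_i\partial_jn$, which equals $1$ for $i=j$. Stationarity says that $\tan\alpha_i+s\tan(\alpha_i-\phi_i)=0$. Hence for $i\ne j$,

$$
H_{ij}=-\frac{\tan\alpha_i\tan\alpha_j+s\tan(\alpha_i-\phi_i)\tan(\alpha_j-\phi_j)}{1+s}=\frac{\tan\alpha_i\tan\alpha_j}{-s}.
$$

By (8), $\tan\alpha_i=-(1+s)(1-\epsilon_i/x_i)/(2\tan\phi_i)<0$. Since $b_iX=1-x_i^{-2}$, this equals $-t_i\sqrt{-s}$. ∎

## 4. Analysis of the Number of Stationary Points

In subsection 4.1 we find the largest real count. A single equation $Z_I(s)=z$ may have many solutions, so we count all the branches together using the argument principle. In subsection 4.2 we compare with the complex count and with the symmetric case.

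### 4.1. The Real Count

**Theorem 5.** *Suppose all angles are acute, and let $N$ be the number of proper stationary points.*

1. *If $z>0$, then $2^{d-1}\le N\le2^{d-1}+2$.*
2. *If $z<0$, then $N\le3\cdot2^{d-1}-2d$, with equality whenever $|z|<|s_*|^{d-1}$.*

The first upper bound is at most the second, since $d\ge3$. Also, $|s_*|\to1$ as the largest angle tends to zero.

*Proof.* For $s>0$ we have $-1\le X<0$, so $0<x_i<1$. If $|I|\ge2$, then $\psi_I<0$, and $|Z_I|$ decreases from $\infty$ to $0$ on $(0,\infty)$. Thus

$$
\text{for } |I|\ge2,\ Z_I=z \text{ has one positive solution if } (-1)^{|I|}z>0,\text{ and none otherwise.} \tag{12}
$$

Suppose $z>0$. By (9), only finite $s>0$ and even $|I|$ occur. The nonempty sets give $2^{d-1}-1$ points. The function $Z_\emptyset$ runs from $0$ to $\infty$. It has at most two critical points, because $\psi_\emptyset$ is strictly increasing in $X$ and $X(s)$ takes each value at most twice. It therefore gives between one and three points.

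Now suppose $z<0$. By (12), the pairs with $s>0$ and $|I|\ne1$ give exactly $2^{d-1}-d$ points. Every other pair has $s<0$ or $|I|=1$. We show that these give at most $2^d-d$ points.

Let $\zeta=\log(-s)$ be the principal logarithm on $\Omega=\mathbb C\setminus[0,\infty)$, and put $h_i=\log r_i-\zeta/2$. On $\Omega\setminus\Lambda$ define

$$
L_I=(1-|I|)\zeta-\sum_i\epsilon_i\log r_i-\log|z|
=\Bigl(1-\frac d2\Bigr)\zeta-\sum_i\epsilon_ih_i-\log|z|. \tag{13}
$$

Then $e^{L_I}=Z_I/z$. For $|I|=1$, the first expression extends $L_I$ holomorphically to the sphere minus $\Lambda$. At each pair still to be counted $L_I(s)$ is real, so $L_I(s)=0$.

*The product of the branches.* Equation (6) gives

$$
\cosh h_i=c_i\cosh(\zeta/2). \tag{14}
$$

The right side has positive real part on $\Omega$. Since $\Omega\setminus\Lambda_i$ is connected and $h_i$ is real at some of its points, we have $|\operatorname{Im}h_i|<\pi/2$ throughout that set. On the strip $|\operatorname{Im}h|<\pi/2$, the function $\cosh h$ identifies only $h$ and $-h$, and $h^2$ is a holomorphic function of $\cosh h$ in the right half-plane. Hence $h_i^2$ extends holomorphically to $\Omega$. The product

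$$
\Phi=\prod_IL_I
$$

is a polynomial in $\zeta,h_1^2,\dots,h_d^2$, so it is also holomorphic on $\Omega$.

*Winding numbers.* Choose a positively oriented smooth Jordan curve $\Gamma\subset\Omega$ that surrounds $\Lambda$ and meets no zero of any $L_I$. Let $\omega_I$ be the winding number of $L_I$ along $\Gamma$. We count three families of zeros, with multiplicity.

- Inside $\Gamma$, the function $\Phi$ has $\sum_I\omega_I$ zeros.
- If $|I|=1$, then $L_I$ has $-\omega_I$ zeros outside $\Gamma$ on the sphere.
- If $|I|\ne1$, then $L_I$ has $1-\omega_I$ zeros outside $\Gamma$ in $\Omega$.

To verify the last count, use the rectangle $|\operatorname{Re}\zeta|\le R$, $|\operatorname{Im}\zeta|\le\pi$. Outside the image of $\Gamma$ we have $L_I=(1-|I|)\zeta+\beta$, where $\beta$ is bounded and is real on the horizontal sides. For large $R$, the homotopy $(1-|I|)\zeta+\vartheta\beta$, $0\le\vartheta\le1$, has no zero on the boundary of the rectangle. The winding number on that boundary is therefore one.

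The three families contain $2^d-d$ zeros in total.

Each remaining stationary point accounts for at least one unit of this multiplicity. This is immediate for $s\notin\Lambda$, where the individual factors $L_I$ are holomorphic. Near an endpoint of $\Lambda$, group the factors of $\Phi$ according to $I\setminus Q$. The product in each group is even in every $h_i$ with $i\in Q$, and so is holomorphic. By Lemma 3, distinct stationary points make distinct groups vanish. This proves the upper bound.

*Equality.* At either endpoint of $\Lambda$ we have $|\zeta|=-\log|s_*|$. There the $h_i$ are real, and (14) gives $|h_i|\le|\zeta|/2$. Thus

$$
L_I\ge(d-1)\log|s_*|-\log|z|
$$

at both endpoints. This is positive if $|z|<|s_*|^{d-1}$. On the other hand, $L_I\to-\infty$ as $s\to0^-$ when $I=\emptyset$, and as $s\to-\infty$ when $|I|\ge2$. Each of these $2^d-d$ branches therefore has a negative zero outside $\Lambda$. ∎

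### 4.2. Complex Points and Symmetric Targets

**Theorem 6.** *Fix acute angles. For all but finitely many $z$, the conditions $\nabla n=0$, $n\ne0$ have exactly $(d-2)2^{d-1}+2$ solutions in $(\mathbb C/\pi\mathbb Z)^d$.*

*Proof.* Equations (4)–(7) remain valid over $\mathbb C$. The coordinate $\rho_i$ omits only the finite values $\cos\phi_i\pm\sqrt{-1}\sin\phi_i$, and these solve (6) only when $s=-1$.

The solutions of (6) define a branched cover of the $s$-sphere with $2^d$ sheets. On its normalization, $s/\prod_i\rho_i$ is meromorphic, and it is nonconstant on every component. By (9), its total pole order is

$$
1+\sum_{m=2}^d\binom dm(m-1)=(d-2)2^{d-1}+2.
$$

This is the number of preimages of a noncritical value $z$. It remains only to exclude the finitely many values taken over $0$, $-1$, $\infty$, and the branch points. ∎

For $d=3,4,5,6$ the largest real counts are $6,16,38,84$, and the complex counts are $6,18,50,130$. The largest possible real fraction is asymptotic to $3/d$.

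**Corollary 7.** *Let $\phi_i=\phi\in(0,\pi/2)$ for all $i$, $0<|z|\le1$, and $2\le m\le d/2$. The number of proper stationary points with $\alpha_1=\dots=\alpha_m\ne\alpha_{m+1}=\dots=\alpha_d$ is $N_0+N_1$, where:*

- *$N_0=1$ for odd $d$. For even $d$, $N_0=2$ if $(-1)^mz>0$, and $N_0=0$ otherwise.*
- *$N_1=0$ for $z>0$, and $N_1\le2$ for $z<0$. If $-1<z<0$ and $\phi$ is small enough, then $N_1=2$.*

*Proof.* The set $I$ is $\{1,\dots,m\}$ or its complement. By (12) there are $N_0$ solutions with $s>0$.

A solution with $s=-e^{2\tau}<0$ requires $z<0$. Its two values of $\rho_i$ are $e^{\tau-y}$ and $e^{\tau+y}$, where $y\ne0$ and

$$
\cosh y=\cos\phi\cosh\tau,\qquad(d-2)\tau+(d-2m)y=-\log|z|.
$$

Since $|y|<|\tau|$, we must have $\tau>0$. Then $\tau$ is a strictly convex function of $y$, with derivative $\sinh y/\sqrt{\sinh^2y+\sin^2\phi}$, so there are at most two solutions. The left side of the second equation tends to $\infty$ as $y\to\pm\infty$, and its value at $y=0$ tends to zero with $\phi$. This proves the last claim. ∎

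## 5. Analysis of Flatness

In subsection 5.1 we bound the multiplicity of a zero of the sums in (10). In subsection 5.2 we convert this into a bound on the order. In subsection 5.3 we treat right angles.

### 5.1. Multiplicity on a Branch

Let $P\subseteq\{1,\dots,d\}$, and fix $X_0\ne0$ with $b_iX_0<1$ for all $i\in P$. For odd $k\ge1$ define

$$
M_k(X)=\sum_{i\in P}\epsilon_ix_i(X)^k-(d-2).
$$

Since $2Xx_i'=x_i^3-x_i$, we have

$$
2XM_k'=k(M_{k+2}-M_k). \tag{15}
$$

By induction, $M_1$ vanishes to order at least $J$ at $X_0$ if and only if $M_1,M_3,\dots,M_{2J-1}$ all vanish there. In that case

$$
(2X_0)^JM_1^{(J)}(X_0)=1\cdot3\cdots(2J-1)\,M_{2J+1}(X_0). \tag{16}
$$

Moreover, $M_k(X_0)=k\int_0^\infty g(x)x^{k-1}dx$, where

$$
g=\sum_{i\in P}\epsilon_i\mathbf 1_{(0,\,x_i(X_0))}-(d-2)\mathbf 1_{(0,1)}. \tag{17}
$$

**Lemma 8.** *Let $J$ be the order of vanishing of $M_1$ at $X_0$.*

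1. *If $X_0<0$, then $J\le1$.*
2. *If $X_0>0$, then $J\le\lceil|P|/2\rceil$. In addition, $J\le2$ if at most one $\epsilon_i$ is negative, and $J\le1$ if all the $x_i$ are equal.*

*Proof.* The function $g$ is nonzero because it jumps at $1$. By Lemma 1 it suffices to bound its number of sign changes. List the $x_i$ in decreasing order, and let $S_k$ be the sum of the first $k$ signs.

If $X_0<0$, then all $x_i<1$. From right to left, the values of $g$ on $(0,1)$ form a subsequence of $S_k-(d-2)$, $0\le k\le|P|$. These are nonpositive for $k\le d-2$. If the value for $k=d-1$ is positive, the value for $k=d$ is nonnegative. There is thus at most one sign change.

If $X_0>0$, then all $x_i>1$. The case $P=\emptyset$ is trivial. Otherwise the values of $g$ form a subsequence of

$$
S_1,\ \dots,\ S_{|P|},\ S_{|P|}-(d-2).
$$

A walk with steps $\pm1$ needs two steps for each sign change. The number of sign changes is therefore at most $\lfloor(|P|-1)/2\rfloor+1=\lceil|P|/2\rceil$. With at most one negative step, $S_1$ is the only partial sum that can be negative, so there are at most two sign changes. If all $x_i$ agree, then $g$ has at most two nonzero pieces. ∎

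### 5.2. From the Branches to the Gradient

The endpoint $s=s_*$ needs separate treatment, because (6) has a double root there for each $i\in Q$. Near a stationary point with $s=s_*$, all $\rho_i$ are positive. For $i\in Q$ write $\rho_i=\sqrt{-s}\,e^{y_i}$. With $c$ the cosine of the largest angle,

$$
e_i=2\sqrt{-s}\,\bigl(\cosh y_i-W(s)\bigr),\qquad W(s)=\frac{c(1-s)}{2\sqrt{-s}}. \tag{18}
$$

Here $W(s_*)=1$ and $W'(s_*)>0$. For $i\notin Q$, let $\rho_i(s)$ be the analytic root through the stationary point, and define

$$
f(s)=\Bigl(1-\frac{|Q|}2\Bigr)\log(-s)-\sum_{i\notin Q}\log\rho_i(s)-\log|z|.
$$

When $\rho_i=\rho_i(s)$ for all $i\notin Q$, the constraint $s=z\prod_i\rho_i$ is equivalent to $\sum_{i\in Q}y_i=f(s)$. By (10),

$$
f(s_*)=0,\qquad 2sf'(s)=\sum_{i\notin Q}\epsilon_ix_i-(d-2). \tag{19}
$$

**Lemma 9.** *Let the stationary point $\alpha^*$ correspond to $(s_0,I)$, with $s_*\le s_0\le1$.*

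1. *If $s_0>s_*$ and $Z_I-z$ vanishes to order $j$ at $s_0$, then $\alpha^*$ has order at most $j$.*
2. *If $s_0=s_*$ and $f$ vanishes to order $j$ at $s_*$, then $\alpha^*$ has order at most $2j+1$. If $|Q|$ is odd, it has order at most three.*

*Proof.* For $\alpha$ near $\alpha^*$, let $\delta=\max_i|e_i|$. By (4), $\delta\asymp\|\nabla E(\alpha)\|$.

In case 1 the roots of (6) at $s_0$ are simple. By (5), $\rho_i=\rho_i(s)+O(\delta)$, and $-w_i$ is within $O(\delta)$ of the other root. Choose $k$ so that $\rho_i\ne0$ at $\alpha^*$ for every $i\ne k$, which is possible by (7). Then

$$
z=\frac{w_k}{\prod_{i\ne k}\rho_i}=Z_I(s)+O(\delta).
$$

Hence $|s-s_0|^j\lesssim\delta$, and $\|\alpha-\alpha^*\|\lesssim|s-s_0|+\delta\lesssim\delta^{1/j}$.

In case 2 the estimate $\rho_i=\rho_i(s)+O(\delta)$ still holds for $i\notin Q$. Thus

$$
\cosh y_i=W(s)+O(\delta)\quad(i\in Q),\qquad\sum_{i\in Q}y_i=f(s)+O(\delta). \tag{20}
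$$

Let $Y=\max_{i\in Q}|y_i|$. Then $|s-s_*|\lesssim Y^2+\delta$, so $\|\alpha-\alpha^*\|\lesssim Y+\delta$. It suffices to show $Y^{2j+1}\lesssim\delta$.

Suppose instead that $\delta=o(Y^{2j+1})$ along a sequence tending to $\alpha^*$. The first relation in (20) gives $|s-s_*|\asymp Y^2$, and $|y_i|=Y+O(\delta/Y)$ for each $i\in Q$. The second relation becomes

$$
f(s)=\ell Y+o(Y^{2j}),
$$

where $\ell$ is an integer with the parity of $|Q|$. This contradicts $|f(s)|\asymp Y^{2j}$, whether or not $\ell=0$.

If $|Q|$ is odd, then $\ell\ne0$. The assumption $\delta=o(Y^3)$ then already contradicts $f(s)=O(Y^2)$. ∎

**Theorem 10.** *Suppose all angles are acute. Every proper stationary point has order at most $2\lceil d/2\rceil+1$. It has order at most three if $z>0$, if all angles are equal, if $d=3$, or if it is a local minimum.*

*Proof.* We may assume $s_*\le s_0\le1$, and we apply Lemma 9. Note that $X'(s)\ne0$ on $(-1,1)$, while $X+1$ has a double zero at $s=1$.

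*Case $s_0\ge0$.* This includes every stationary point when $z>0$. For $s_0=0$ the order is at most two by (11). For $0<s_0\le1$, Lemma 8 and (10) show that $Z_I'$ vanishes to order at most two. The point therefore has order at most three.

*Case $s_*<s_0<0$.* The order is at most $J+1$, with $J$ as in Lemma 8 for $P=\{1,\dots,d\}$. This is at most $\lceil d/2\rceil+1$. It is at most three if $d=3$, if the angles are equal, or if $|I|\le1$. If $I$ contains two indices $i$ and $k$, then by Lemma 4 the matrix $H$ has the principal minor $1-t_i^2t_k^2<0$. The point is then not a minimum.

*Case $s_0=s_*$.* We may assume that $|Q|$ is even. Apply Lemma 8 with $P$ the complement of $Q$. By (19), $f$ vanishes to order

$$
j=J+1\le\lceil(d-2)/2\rceil+1=\lceil d/2\rceil,
$$

which gives the general bound. If the angles are equal, then $P=\emptyset$ and $J=0$. If $d=3$, then $J=0$ because $\epsilon_ix_i\ne1$.

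It remains to show that a point in this last case with $J\ge1$ is not a minimum. If $|Q|=2$, then $\sum_{i\in P}\epsilon_ix_i=d-2=|P|$. Since every $x_i>1$, some $\epsilon_i$ is negative. Pairing this index with one in $Q$ gives the principal minor $1-t_i^2<0$.

If $|Q|\ge3$, set three of the $y_i$ equal to $2y,-y,-y$, and keep the other $\rho_i$ fixed. Along this curve $s=s_*$. Equations (4) and (18) give $dE/dy=C(8-1-1)y^2+O(y^3)$ with $C>0$. Again the point is not a minimum. ∎

### 5.3. Targets with Right Angles

**Lemma 11.** *If some $\phi_i=\pi/2$, then there are at most $2^{d-1}+2$ proper stationary points, and each has order at most three.*

*Proof.* Let $k\ge1$ be the number of right angles. For a right angle, (6) reads $\rho_i^2=s$, so negative $s$ does not occur. For $0<s<\infty$, equations (9) and (10) hold with $r_i=\sqrt s$ and $x_i=0$ in these directions. The first parts of Lemmas 8 and 9 give order at most three, as before.

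There are $2^{d-1}$ sets $I$ with $(-1)^{|I|}z>0$. If $k\ge2$, or if $I$ contains an acute direction, then $\psi_I<0$ and $I$ gives at most one point. If $k=1$, the one remaining set gives at most three points, as in Theorem 5.

Conditions (7) can hold only if $k\ge2$, and then only at $\alpha=0$. By exchanging the two terms, $s=\infty$ likewise gives at most one point, and only if $k\ge2$. This proves the count.

It remains to bound the order of $\alpha=0$. If $k\ge3$, then $e_i=\rho_i-c_i+O(\|\alpha\|^2)$, so the order is one. If $k=2$, number the right angles $1$ and $2$, and let $\kappa=z\prod_{i>2}\rho_i$. Then $e_1=\rho_1-\kappa\rho_2$ and $e_2=\rho_2-\kappa\rho_1$. With $\delta=\max_i|e_i|$ we obtain

$$
(1-\kappa^2)\rho_1=O(\delta),\qquad s=\rho_1^2+O(\delta),\qquad\rho_i=r_i(s)+O(\delta)\quad(i>2).
$$

For $i>2$ we have $r_i'(0)=(1-c_i^2)/c_i>0$. Hence $\kappa^2=\kappa(0)^2+C\rho_1^2+O(\rho_1^4+\delta)$ with $C>0$. It follows that $|\rho_1|^3\lesssim\delta$, and so $\|\alpha\|\lesssim|\rho_1|+\delta\lesssim\delta^{1/3}$. ∎

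## 6. Saddles of Maximal Flatness

In subsection 6.1 we show that Theorem 10 is sharp. We use two equal angles to create a double root, and choose the other angles to cancel as many moments as possible. In subsection 6.2 we deduce the convergence rate of the flow.

### 6.1. The Construction

**Theorem 12.** *Let $d\ge4$, $\phi\in(0,\pi/2)$, $p=2\lceil d/2\rceil+1$, and $v=(1,-1,0,\dots,0)^T$. There is a target with $z<0$ and $\phi=\phi_1=\phi_2>\phi_i>0$ for $i>2$, which has a proper stationary point $\alpha^*$ with the following properties.*

1. *The Hessian has kernel spanned by $v$, and its extreme eigenvalues satisfy $\mu<0<\eta$.*
2. *There is an analytic curve $\gamma$, with $\gamma(0)=\alpha^*$ and $\gamma'(0)$ a positive multiple of $v$, such that*
$$
\nabla E(\gamma(y))=Cy^pv+O(y^{p+1}),\qquad C>0. \tag{21}
$$
*In particular, $\alpha^*$ has order exactly $p$.*
3. *If $d\ge5$, then*
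$$
1-\frac4{(d-2)^2}\le\frac{\tan\phi_i}{\tan\phi}\le1\quad\text{for all } i,\qquad\text{and}\qquad-\frac{12}{d(d-4)}\le\frac\mu\eta<0.
$$

*Proof.* Let $J=\lceil d/2\rceil-1$, so that $p=2J+3$. We first choose signs $\epsilon_i$ and numbers $\hat x_i>1$, for $3\le i\le d$, such that

$$
\sum_{i=3}^d\epsilon_i\hat x_i^{2l+1}=d-2\quad(0\le l<J),\qquad(-1)^{J+1}\Bigl(\sum_{i=3}^d\epsilon_i\hat x_i^{2J+1}-(d-2)\Bigr)>0. \tag{22}
$$

For $d=4$, take $(\epsilon_3,\hat x_3)=(1,4)$ and $(\epsilon_4,\hat x_4)=(-1,2)$. For $d\ge5$, apply Lemma 2 with

$$
a_0=2J-2,\qquad a_1=d-2J,\qquad a_2=\dots=a_J=1.
$$

For $1\le k\le J$, take $a_k+a_{k+1}$ copies of $\xi_k$, each with sign $(-1)^{k+1}$, where $a_{J+1}=0$. This gives $a_1+2(J-1)=d-2$ numbers. Since also $a_0+a_1=d-2$, the function (17) formed from them is the step function of Lemma 2. Its vanishing moments give the equations in (22), and Lemma 1 gives the inequality. In all cases at least one sign is negative.

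*The target.* Set $\phi_1=\phi_2=\phi$ and

$$
\tan\phi_i=\tan\phi\,\sqrt{1-\hat x_i^{-2}}\quad(i\ge3),\qquad I=\{i\ge3:\epsilon_i=-1\},\qquad z=Z_I(s_*)<0.
$$

Then $Q=\{1,2\}$ and $X(s_*)=\cot^2\phi$, so $x_i=\hat x_i$ at $s_*$. Let $\alpha^*$ be the stationary point corresponding to $(s_*,I)$.

*The Hessian.* In Lemma 4 we have $t_1=t_2=1$, and $t_i\ne1$ for $i\ge3$. If $Hu=0$, the first row gives $t^Tu=0$. The rows $i\ge3$ then give $u_i=0$, so the kernel is spanned by $v$. An index $i\in I$ gives the principal minor $1-t_i^2<0$, so $\mu<0<\eta$.

*The curve.* By (15), (16), (19), and (22),

$$
2sf'(s)=-C_1\bigl(X(s_*)-X(s)\bigr)^J+O\bigl((s-s_*)^{J+1}\bigr),\qquad C_1>0.
$$

Since $s_*<0$ and $X'(s_*)<0$, integration gives

$$
f(s)=C_2(s-s_*)^{J+1}+O\bigl((s-s_*)^{J+2}\bigr),\qquad C_2>0.
$$

Define $s=s(y)$ near $s_*$ by $W(s)=\cosh y$. This function is analytic, and $s-s_*$ is a positive multiple of $y^2$ to leading order. Hence $f(s(y))=C_3y^{p-1}+O(y^{p+1})$ with $C_3>0$. Define $\gamma(y)$ by

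$$
y_1=y+\tfrac12f(s),\qquad y_2=-y+\tfrac12f(s),\qquad\rho_i=\rho_i(s)\quad(i\ge3).
$$

The constraint $y_1+y_2=f(s)$ holds, so $s(y)$ is indeed the value of $s$ at $\gamma(y)$. Since $\rho_i$ increases with $\alpha_i$, the vector $\gamma'(0)$ is a positive multiple of $v$. Along the curve $e_i=0$ for $i\ge3$, and (18) gives

$$
e_1=\sqrt{-s_*}\,C_3y^p+O(y^{p+1}),\qquad e_2=-\sqrt{-s_*}\,C_3y^p+O(y^{p+1}).
$$

Now (4) yields (21), because $1+s_*>0$. No exponent smaller than $p$ can satisfy (2), so by Theorem 10 the order is exactly $p$.

*The estimates.* For $d\ge5$, Lemma 2 gives $\hat x_i\ge1+a_0/a_1\ge\max\{2,(d-2)/2\}$. This proves the bound on the angles. By Lemma 4, the smallest eigenvalue of $H$ is at least

$$
\min_i(1-t_i^2)\ge-\frac{2}{\min_i\hat x_i-1}\ge-\frac4{d-4}.
$$

Also $t_i^2\ge1/3$ for all $i$, so every entry of $H$ is at least $1/3$. Its largest eigenvalue is therefore at least $d/3$. ∎

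**Remark 13.** For $d=5$, the equations in (22) are the identities

$$
4+4-5=3\qquad\text{and}\qquad4^3+4^3-5^3=3.
$$

The tangents of the angles are in the proportion $1:1:\sqrt{15}/4:\sqrt{15}/4:\sqrt{24}/5$, and $E(\gamma(y))-E(\alpha^*)\asymp y^8$.

### 6.2. The Slowest Gradient Flow

**Corollary 14.** *Let $d\ge4$ and $p=2\lceil d/2\rceil+1$. For every target with $z\ne0$ and all $\phi_i\in(0,\pi/2]$, the Łojasiewicz inequality*

$$
|E(\alpha)-E(\alpha^*)|\lesssim\|\nabla E(\alpha)\|^{1+1/p} \tag{23}
$$

*holds at each proper stationary point, and every trajectory of the gradient flow satisfies*

$$
\|\alpha(t)-\alpha(\infty)\|=O\bigl(t^{-1/(2\lceil d/2\rceil)}\bigr). \tag{24}
$$

*For the targets of Theorem 12, neither exponent can be improved. If $z>0$, if all angles are equal, or if the limit is a local minimum, then the rate is $O(t^{-1/2})$.*

*Proof.* Theorem 10 and Lemma 11 give (2). Combining it with the inequality from [1] gives (23).

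A nonconstant trajectory converges to a proper stationary point. Let $u(t)=E(\alpha(t))-E(\alpha(\infty))>0$. The usual argument from (23) gives

$$
\dot u=-\|\nabla E\|^2\le-cu^{2p/(p+1)}
\qquad\text{and}\qquad
\|\dot\alpha\|\le-C\frac{d}{dt}u^{1/(p+1)}.
$$

Integrating both inequalities yields $\|\alpha(t)-\alpha(\infty)\|=O(t^{-1/(p-1)})$, which is (24). In the special cases listed, the same argument applies with $p=3$.

Now take a target from Theorem 12. By (21), $E(\gamma(y))-E(\alpha^*)\asymp y^{p+1}$, so the exponent in (23) is optimal.

For the flow, use orthonormal coordinates $(a,b)\in\mathbb R\times\mathbb R^{d-1}$ centered at $\alpha^*$, with $a$ along $v$. Write $\gamma$ as a graph $b=\beta(a)$ and a center manifold as a graph $b=\chi(a)$. Their difference $\Delta=\chi-\beta$ is $O(a^2)$. Let $H_\perp$ be the restriction of the Hessian to $v^\perp$, which is invertible. On the center manifold, (21) gives

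$$
\partial_aE=C'a^p+O\bigl(|a|^{p+1}+|a|\|\Delta\|\bigr),\qquad
\partial_bE=H_\perp\Delta+O\bigl(|a|^{p+1}+|a|\|\Delta\|\bigr),
$$

with $C'>0$. Invariance means that $\partial_bE=\chi'(a)\,\partial_aE$, where $\chi'(a)=O(a)$. It follows that $\Delta=O(|a|^{p+1})$, and so

$$
\dot a=-C'a^p+O(|a|^{p+1}).
$$

A trajectory that starts on this curve with small $a>0$ converges to $\alpha^*$ with $a(t)\asymp t^{-1/(p-1)}$. ∎
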